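# Asymptotic Capacity of the Gaussian Relay Channel with Noncausal State at the Source and a Strong Source–Relay Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian relay channel with an additive Gaussian state that is known noncausally to the source and to no other terminal. We prove a new lower bound and a new upper bound on its capacity and compare them in two regimes.

In the first, both hops have high signal-to-noise ratio and the relay's noise is small compared with the destination's. There the bounds meet up to a vanishing error, uniformly in the power of the state.

In the second, the relay's noise variance $N_2$ tends to zero with all other parameters fixed. For every positive state power, the capacity then falls short of the full-cooperation limit by order exactly $\sqrt{N_2}$. The coefficient is determined within a factor that tends to one at high SNR and for weak states.

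## I. Introduction

A source sends a message to a destination with the help of a relay. Both receivers suffer the same interference, of power $Q$, which only the source knows in advance. The source and relay have powers $P_1$ and $P_2$. The relay and destination have independent noises of variances $N_2$ and $N_3$. We write $P_0=(\sqrt{P_1}+\sqrt{P_2})^2$.

Zaidi, Shamai, Piantanida and Vandendorpe [1], [2] obtained lower bounds for this model by describing to the relay either the state or the input it should send. They also gave upper bounds, and showed that the capacity $\mathcal C$ tends to $\mathcal C_0=\frac12\log(1+P_0/N_3)$ as $N_2\to0$. For a related two-hop network, Song and Devroye [3] achieved a rate that does not depend on $Q$ and is within half a bit of the interference-free capacity. Gattegno, Permuter, Shamai and Özgür [4] solved the semideterministic case in which the destination also knows the state.

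These results leave a nonvanishing gap when the two hops are of comparable quality. They also do not determine how fast $\mathcal C$ approaches $\mathcal C_0$. We address both questions.

* If $N_2/N_3$, $N_2/P_1$ and $N_3/P_0$ tend to zero, then, uniformly in $Q>0$ (Theorem 4),
$$
\mathcal C=-\frac12\log\min_{0\le\varrho<1}\max\Big\{\frac{N_2}{P_1(1-\varrho^2)},\ \frac{N_3}{P_0(1-\varrho^2)}+\frac{N_2}{P_1}\,\frac{Q}{P_0+Q+2\varrho\sqrt{P_0Q}}\Big\}+o(1).
$$
* If $N_2\to0$ with $P_1,P_2,N_3,Q>0$ fixed, then $\mathcal C_0-\mathcal C=\Theta(\sqrt{N_2})$, with explicit constants (Theorem 5). The upper bound of [1] detects a loss of only $O(N_2)$.

In our coding scheme, the signals of one block add up to a dirty paper codeword [6] plus a faint copy of the codeword that the relay must send next. The relay reads its next input from this copy. The destination decodes backwards and subtracts the part of the copy that it can predict. The scheme borrows backward encoding from distributed decode–forward [7], the use of a quantization codeword as a channel codeword from hybrid coding [8], and stationary dependence between blocks from Han [9].

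The upper bound rests on an entropy power inequality that adds a remainder term to the dirty paper converse. It is close in spirit to Costa's concavity inequality [10]. Its proof uses a Brownian bridge, as do the arguments in [11], [12].

Both bounds hold for all parameter values. We do not determine the capacity exactly at finite parameters, and the two constants in Theorem 5 agree only in a limit.

## II. System Model and Definitions

The state sequence $S^n$ is i.i.d. with law $Q_S$, and the channel $W_{Y_2,Y_3|X_1,X_2,S}$ is memoryless. The message $W$ is uniform on $2^{nR}$ values and independent of $S^n$. The source input $X_1^n$ is a function of $(W,S^n)$, the relay input $X_{2,i}$ is a function of $Y_2^{i-1}$, and the destination decodes from $Y_3^n$.

The capacity $\mathcal C$ is the supremum of the rates at which the average error probability can be made to vanish. Randomness that is independent of the message and the channel, whether private or shared, does not change $\mathcal C$, since a good realization can be fixed.

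We write $\log$ for the binary logarithm and $\ln$ for the natural one. Boldface letters denote $n$-vectors. The conditional entropy power is
$$\mathsf N(\mathbf A|B)=\frac1{2\pi e}\,2^{2h(\mathbf A|B)/n}.$$
We use two standard facts:

* $\mathsf N(\mathbf A|B)\le\frac1n\mathbb E\|\mathbf A\|^2$.
* If $\mathbf G\sim\mathcal N(0,\sigma^2I)$ is independent of $(\mathbf A,B)$, then $\mathsf N(\mathbf A+\mathbf G|B)\ge\mathsf N(\mathbf A|B)+\sigma^2$. This is the conditional entropy power inequality (EPI).

## III. The Discrete Memoryless Relay Channel with Informed Source

The alphabets in the following theorem are finite.

**Theorem 1.** Suppose the source can communicate to the relay at some positive rate. Consider a joint law
$$Q_S\,P_{U',X_2'}\,P_{U,X_1,X_2|S,U',X_2'}\,W_{Y_2,Y_3|X_1,X_2,S}\qquad\text{with}\quad P_{U,X_2}=P_{U',X_2'}.$$
Put $T=(S,U',X_2')$ and
$$I_1=I(U;X_2,Y_2),\qquad I_2=I(X_2';U,X_2,Y_2),\qquad I_3=I(U;U',Y_3).$$
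If $I(X_2;U,T)<I_2$, then
$$\mathcal C\ \ge\ \min\{I_3,\ I_1+I_2-I(X_2;U,T)\}-I(U;T).\tag{1}$$

**Remark 1.** Primed variables belong to the next block. In the input description scheme of [1], the index of the relay's next codeword travels on an unrelated channel codeword. Here the current signals depend on that codeword letter by letter. Since it is correlated with $U'$, the destination can use $U'$ as side information.

**Proof.**

*Selecting a codeword.* Let $(A,B)$ be a pair of random variables, let $\imath$ be its $n$-letter information density, and let $I(A;B)<r<r'$. Draw $2^{nr'}$ codewords independently from $P_B^n$. Given $\mathbf a$, scan them in order, accept $\mathbf b$ with probability
$$2^{\imath(\mathbf a;\mathbf b)-nr}\,\mathbf 1\{\imath(\mathbf a;\mathbf b)\le nr\},$$
and stop at the first acceptance.

Let $\pi(\mathbf a)$ be the probability of $\{\imath\le nr\}$ under $P^n_{B|A}(\cdot|\mathbf a)$. Each trial succeeds with probability $2^{-nr}\pi(\mathbf a)$. The accepted word has law $P^n_{B|A}(\cdot|\mathbf a)$ conditioned on that event. For i.i.d. $\mathbf A$, the law of large numbers gives $\pi(\mathbf A)\to1$ in probability. Hence:

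(a) The selection succeeds with probability tending to one, and the selected pair is within $o(1)$ of $P_{A,B}^n$ in total variation.

(b) Given $\mathbf a$, the selected index and the selected word, the other codewords are independent. For large $n$, each has a law bounded by $P_B^n/(1-2^{-nr})\le2P_B^n$.

*Codebooks.* Let $R>0$ be smaller than the right side of (1). Choose $R_u>I(U;T)$, $R_x>I(X_2;U,T)$ and $\epsilon>0$ such that
$$R+R_u<I_3-\epsilon,\qquad R_x<I_2-\epsilon,\qquad R+R_u+R_x<I_1+I_2-2\epsilon.\tag{2}$$
There are $L$ blocks of length $n$. Independently for each block, draw $2^{n(R+R_u)}$ words $\mathbf u(w,k)$ from $P_U^n$ and $2^{nR_x}$ words $\mathbf x_2(m)$ from $P_{X_2}^n$. Also draw a pair $(\mathbf u[L+1],\mathbf x_2[L+1])$ from $P_{U,X_2}^n$ and reveal it to all terminals.

*Encoding.* Before transmission, the source treats the blocks in the order $b=L,\dots,1$. With $\mathbf t[b]=(\mathbf s[b],\mathbf u[b+1],\mathbf x_2[b+1])$, it

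1. selects $\mathbf u[b]$ among the words $\mathbf u(w_b,\cdot)$, given $\mathbf t[b]$;
2. selects $\mathbf x_2[b]=\mathbf x_2(m_b)$, given $(\mathbf u[b],\mathbf t[b])$;
3. generates $\mathbf x_1[b]$ letter by letter from $P_{X_1|U,X_2,T}$.

A failed selection counts as an error. The index $m_1$ is sent to the relay in a preamble of length $O(n)$, with a constant that does not depend on $L$.

*Decoding.* In block $b$ the relay sends $\mathbf x_2[b]$. If $b<L$, it then seeks the unique word $\mathbf x_2'$ of block $b+1$ for which some word $\mathbf u$ of block $b$ satisfies
$$\imath(\mathbf u;\mathbf x_2[b],\mathbf y_2[b])\ge n(I_1-\epsilon),\qquad \imath(\mathbf x_2';\mathbf u,\mathbf x_2[b],\mathbf y_2[b])\ge n(I_2-\epsilon).$$
For $b=L,\dots,1$, the destination seeks the unique word $\mathbf u$ of block $b$ with $\imath(\mathbf u;\mathbf u[b+1],\mathbf y_3[b])\ge n(I_3-\epsilon)$.

*Errors.* It suffices to analyze the system in which all earlier decisions are replaced by the correct ones. By (a), the condition $P_{U,X_2}=P_{U',X_2'}$ and backward induction, the variables of each block are within $o(1)$ of their i.i.d. law. The true words therefore pass all tests with probability tending to one.

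The signals depend on each codebook only through its selected index and word. Thus (b) remains valid, jointly for all codebooks, given all selected indices, selected words and signals.

A word drawn independently from its marginal reaches an information density threshold $n\theta$ with probability at most $2^{-n\theta}$. So in each block the probability that a wrong candidate passes is at most
$$2\cdot2^{n(R+R_u-I_3+\epsilon)}+2\cdot2^{n(R_x-I_2+\epsilon)}+4\cdot2^{n(R+R_u+R_x-I_1-I_2+2\epsilon)}.$$
The terms correspond to the destination, the relay with the true $\mathbf u$, and the relay with a wrong $\mathbf u$. They vanish by (2). Let $n\to\infty$ and then $L\to\infty$. ∎

**Remark 2.** The proof applies to real variables whenever the mutual informations are finite. It also accommodates power constraints if $\mathbb EX_k^2\le P_k$. Append one silent block, and let each transmitter fall silent before it would exceed its energy budget. This happens with vanishing probability.

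**Remark 3.** We do not compare (1) with [1, Theorem 2], because that statement does not hold as printed. Let $X_1,X_2,S$ be bits with $S$ uniform, and let
$$Y_2=(X_1,S),\qquad Y_3=(X_1\oplus Z,\ X_2\oplus S\oplus Z').$$
Here $Z,Z'$ are independent Bernoulli$(d)$ variables, with $d<1/2$ and binary entropy $h_2(d)=1/2$.

In the notation of [1], take $U$ and $U_R=X_1$ uniform and independent of each other and of $S$. Let $X=U\oplus S$, and let $\hat X$ be $X$ flipped with probability $\epsilon>0$. The constraint of that theorem holds, and its rate tends to $1$ as $\epsilon\to0$.

For any code, however, the $2n$ bits $(X_1^n,X_2^n\oplus S^n)$ determine $S^n$ recursively, so their entropy given $W$ is at least $n$. Mrs. Gerber's lemma [13] then gives $H(Y_3^n|W)\ge2nh_2(2d(1-d))$, whence $\mathcal C<0.58$. This example does not concern the Gaussian bounds of [1], with which we compare below.

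## IV. The Gaussian Relay Channel with Informed Source

From now on
$$Y_{2,i}=X_{1,i}+S_i+Z_{2,i},\qquad Y_{3,i}=X_{1,i}+X_{2,i}+S_i+Z_{3,i}.\tag{3}$$
The variables $S_i,Z_{2,i},Z_{3,i}$ are independent centered Gaussians with variances $Q,N_2,N_3$. The inputs satisfy $\sum_iX_{k,i}^2\le nP_k$ for $k=1,2$. All five parameters are positive.

### A. Upper Bound on the Capacity

For $0<a<1$ let
$$\psi(a)=\frac{a+(1-a)\ln(1-a)}{a^2}=\sum_{k\ge2}\frac{a^{k-2}}{k(k-1)},$$
and set $\psi(1)=1$. This function is continuous and increases from $1/2$ to $1$.

**Definition 1.** Let $(S,X_1,X_2)$ be a centered Gaussian triple with $\operatorname{Var}S=Q$ and $\operatorname{Var}X_k\le P_k$, and let $Y_3$ be given by (3). Let $\varrho$ be the absolute value of the correlation coefficient of $X_2$ and $S$, with $\varrho=0$ if $X_2=0$. Put
$$\tilde P=\operatorname{Var}(X_1|X_2),\qquad p=\operatorname{Var}(X_1+X_2|S),\qquad s=\frac{\mathbb E[SY_3]}Q,\qquad V=\operatorname{Var}Y_3=s^2Q+p+N_3.$$
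For $0<v<N_3$, put
$$\mu=\frac{N_3-v}{p+N_3},\qquad\lambda=1-\mu s,\qquad a=1-\frac{\mu s^2Q}V,\qquad N_v=\frac{N_2v}{N_2+v}.$$

**Theorem 2.** The capacity of (3) satisfies
$$\mathcal C\le\sup\ \min\Big\{R_1,\ \inf_{0<v<N_3}R_2(v)\Big\},$$
where the supremum is over the triples of Definition 1 and
$$R_1=\frac12\log\Big[(1-\varrho^2)\Big(1+\frac{\tilde P}{N_2}+\frac{\tilde P}{N_3}\Big)\Big],\tag{4}$$
$$R_2(v)=-\frac12\log\Big[\mu+\psi(a)\,\frac{\lambda^2Q}V\,\frac{N_v}{\tilde P+N_v}\Big].\tag{5}$$

**Remark 4.** Letting $v\to0$ shows that this bound never exceeds the cut-set bound. The factor $1-\varrho^2$ is the cost of correlating the relay input with the state, which also appears in [4]. The second term in (5) accounts for the limited precision with which the relay can produce a dirty paper signal.

The proof uses the following inequality, in which $\mathbf X$ may depend on $\mathbf S$ in any way.

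**Lemma 1.** Let $\mathbf S$ have finite second moment and finite entropy $h(\mathbf S|W)$, and let $\mathbb E\|\mathbf X\|^2\le nP$. Let $\mathbf Z\sim\mathcal N(0,NI)$ be independent of $(\mathbf S,\mathbf X,W)$, with $P,N>0$, and put $a=P/(P+N)$. If $h(a\mathbf S+\mathbf X|W)$ is finite, then
$$\mathsf N(\mathbf S+\mathbf X+\mathbf Z|W)\ \ge\ (1-a)\,\mathsf N(\mathbf S|W)+\psi(a)\,\mathsf N(a\mathbf S+\mathbf X|W).$$

**Proof.** All entropies are conditional on $W$, which we suppress. Put $\mathbf E=\mathbf S+\mathbf X/a$ and $\Sigma=P/a^2$. Fix an integer $k$, and let $\Delta=a/k$ and $t_j=j\Delta$.

Define a bridge from $\mathbf S$ towards $\mathbf E$ by $\mathbf M_0=\mathbf S$ and
$$\mathbf M_{j+1}=\mathbf M_j+\frac{\Delta}{1-t_j}(\mathbf E-\mathbf M_j)+\mathbf G_j,\qquad\mathbf G_j\sim\mathcal N\Big(0,\ \Delta\Sigma\,\frac{1-t_{j+1}}{1-t_j}\,I\Big).$$
The $\mathbf G_j$ are independent of each other and of $(\mathbf S,\mathbf X,W)$. By induction,
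$$\mathbf M_j=(1-t_j)\mathbf S+t_j\mathbf E+\mathbf B_j,\tag{6}$$
where $\mathbf B_j\sim\mathcal N(0,t_j(1-t_j)\Sigma I)$ is independent of $(\mathbf S,\mathbf X,W)$. Since $a(1-a)\Sigma=N$, the pair $(\mathbf M_k,W)$ has the law of $(\mathbf S+\mathbf X+\mathbf Z,W)$.

By (6), $\mathbb E\|\mathbf E-\mathbf M_j\|^2\le n(1-t_j)\Sigma$. It follows that $\mathbb E\|\mathbf M_{j+1}-\mathbf M_j\|^2\le n\Delta\Sigma$, and so $\mathsf N(\mathbf M_j|\mathbf M_{j+1})\le\Delta\Sigma$. The chain rule and the EPI give
$$
\Delta\Sigma\,\mathsf N(\mathbf M_{j+1})\ge\mathsf N(\mathbf M_j)\,\mathsf N(\mathbf M_{j+1}|\mathbf M_j)
\ge\mathsf N(\mathbf M_j)\Big[\Delta\Sigma\,\frac{1-t_{j+1}}{1-t_j}+\frac{\Delta^2\,\mathsf N(\mathbf E|\mathbf M_j)}{(1-t_j)^2}\Big].
$$
The chain rule and (6) also give
$$\mathsf N(\mathbf M_j)\,\mathsf N(\mathbf E|\mathbf M_j)=\mathsf N(\mathbf E)\,\mathsf N(\mathbf M_j|\mathbf E)\ge t_j(1-t_j)\Sigma\,\mathsf N(\mathbf E),$$
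the bound being trivial for $j=0$. Therefore
$$\frac{\mathsf N(\mathbf M_{j+1})}{1-t_{j+1}}\ge\frac{\mathsf N(\mathbf M_j)}{1-t_j}+\frac{\Delta\,t_j}{(1-t_j)(1-t_{j+1})}\,\mathsf N(\mathbf E).$$
Sum over $j$ and let $k\to\infty$. The lemma follows from
$$(1-a)\int_0^a\frac{t\,dt}{(1-t)^2}=a^2\psi(a),\qquad a^2\,\mathsf N(\mathbf E)=\mathsf N(a\mathbf S+\mathbf X).\qquad∎$$

**Proof of Theorem 2.** Fix a code, and take the Gaussian triple whose covariances are the time-averaged second moments of $(S_i,X_{1,i},X_{2,i})$. Choose $b,b'$ such that
$$\mathbb E\|\mathbf X_1-b\mathbf X_2\|^2=n\tilde P,\qquad \mathbb E\|\mathbf S-b'\mathbf X_2\|^2=nQ(1-\varrho^2).$$
By Fano's inequality, it suffices to bound $I(W;\mathbf Y_3)$ by $nR_1$ and by $nR_2(v)$.

*Step 1: the bound (4).* Since $X_{2,i}$ is a function of $Y_2^{i-1}$,
$$
\begin{aligned}
I(W;\mathbf Y_3)&\le h(\mathbf S,\mathbf Y_2,\mathbf Y_3)-h(\mathbf S)-h(\mathbf Z_2,\mathbf Z_3)\\
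&\le\sum_ih(S_i,Y_{2,i},Y_{3,i}|X_{2,i})-h(\mathbf S)-h(\mathbf Z_2,\mathbf Z_3).
\end{aligned}
$$
The $i$th summand is at most
$$h(S_i-b'X_{2,i})+h(X_{1,i}-bX_{2,i}+Z_{2,i},\ X_{1,i}-bX_{2,i}+Z_{3,i}).$$
The Gaussian entropy bound and concavity of the logarithm give $I(W;\mathbf Y_3)\le nR_1$.

*Step 2: a consequence of the relay's causality.* Split $\mathbf Z_3=\mathbf Z'+\mathbf Z''$ into independent white Gaussian vectors of variances $v$ and $N_3-v$. Put $\bar{\mathbf X}=\mathbf X_1+\mathbf X_2+\mathbf Z'$. We claim that
$$\mathsf N(\bar{\mathbf X}+\lambda\mathbf S|W)\ge\lambda^2Q\,\frac{N_v}{\tilde P+N_v}.\tag{7}$$
We may assume $\lambda\ne0$. The vectors
$$\mathbf Z_c=\frac{N_2\mathbf Z'+v\mathbf Z_2}{N_2+v},\qquad\mathbf Z_d=\mathbf Z'-\mathbf Z_2$$
are independent, and $\mathbf Z_c$ has variance $N_v$. Each of $\mathbf Z'$ and $\mathbf Z_2$ equals $\mathbf Z_c$ plus a multiple of $\mathbf Z_d$.

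Let $\mathbf J=\mathbf X_1+\mathbf Z_c$, $\mathbf A=\bar{\mathbf X}+\lambda\mathbf S$ and $\mathbf B=\mathbf J-b\mathbf X_2$, and condition on $\mathbf Z_d$. Then $X_{2,i}$ is a function of $(S^{i-1},J^{i-1})$. Consequently $(A_i,B_i)$ equals $(\lambda S_i+J_i,\,J_i)$ plus a function of $(S^{i-1},J^{i-1})$. By induction, $(A^i,B^i)$ and $(S^i,J^i)$ determine each other. The chain rule gives
$$h(\mathbf A,\mathbf B|W,\mathbf Z_d)=n\log|\lambda|+h(\mathbf S,\mathbf J|W,\mathbf Z_d)=n\log|\lambda|+h(\mathbf S)+h(\mathbf Z_c).$$
The left side is at most $h(\mathbf A|W)+h(\mathbf B)$. Also $\mathsf N(\mathbf B)\le\tilde P+N_v$, because $Z_{c,i}$ is independent of $(X_{1,i},X_{2,i})$. This proves (7).

*Step 3: the bound (5).* Suppose $s\ne0$, and put
$$\mathbf S^*=\frac{V}{sQ}\,\mathbf S,\qquad\mathbf X^*=\big[\bar{\mathbf X}-(s-1)\mathbf S\big]-\frac{p+N_3}{sQ}\,\mathbf S.$$
Then $\mathbf Y_3=\mathbf S^*+\mathbf X^*+\mathbf Z''$. The vector in brackets has power $p+v$ and zero expected inner product with $\mathbf S$. So the power $P^*$ of $\mathbf X^*$ satisfies
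$$P^*+N_3-v=\frac{(p+N_3)V}{s^2Q}.$$
Direct substitution now gives
$$\frac{P^*}{P^*+N_3-v}=a,\qquad a\mathbf S^*+\mathbf X^*=\bar{\mathbf X}+\lambda\mathbf S,\qquad(1-a)\,\mathsf N(\mathbf S^*|W)=\mu V.$$
The entropy $h(\bar{\mathbf X}+\lambda\mathbf S|W)$ is finite, since $\mathbf Z'$ is independent of $(W,\mathbf S,\mathbf X_1,\mathbf X_2)$. Lemma 1 yields
$$\mathsf N(\mathbf Y_3|W)\ge\mu V+\psi(a)\,\mathsf N(\bar{\mathbf X}+\lambda\mathbf S|W).\tag{8}$$
If $s=0$, then $a=\lambda=1$ and $\mu V=N_3-v$, so (8) is the EPI itself.

Combining (7), (8) and $\mathsf N(\mathbf Y_3)\le V$ gives $I(W;\mathbf Y_3)\le nR_2(v)$. ∎

### B. Lower Bound on the Capacity

**Definition 2.** Let $(X_0,\tilde S)$ be a nondegenerate centered Gaussian pair. Let $\Xi\sim\mathcal N(0,A)$ and $\Omega\sim\mathcal N(0,D)$, with $A,D>0$. The pair, $\Xi$, $\Omega$ and $Z_3$ are independent. For $\alpha,\gamma\in(0,1]$ and $\chi\in\mathbb R$, put
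$$U=X_0+\alpha\tilde S,\qquad F=\Xi+\chi\Omega,\qquad H=X_0+\alpha(\Omega-F),\qquad E=\alpha\Omega+(1-\alpha)F,$$
$$\kappa=\sqrt{\frac{N_2}{\alpha^2A}},\qquad\xi=\frac{N_2\operatorname{Var}H}{A\operatorname{Var}(U|H)}.$$
The choice is *admissible* if $\xi<1$ and
$$\operatorname{Var}\big((1-\gamma)H+F\big)\le P_1,\qquad\operatorname{Var}(\gamma H)\le P_2,\tag{9}$$
$$D\ge\kappa^2\operatorname{Var}(H|U),\qquad\operatorname{Var}\tilde S\ge Q+\kappa^2\operatorname{Var}H.\tag{10}$$

**Theorem 3.** For every admissible choice, the capacity of (3) satisfies $\mathcal C\ge\min\{R_d,R_r\}$, where
$$R_d=I(U;X_0+\tilde S+E+Z_3)-I(U;\tilde S),\qquad R_r=\frac12\log\frac{(1-\sqrt\xi)^2A\operatorname{Var}(X_0|\tilde S)}{N_2\operatorname{Var}H}.$$

**Remark 5.** The copy of the relay's next codeword has power $\kappa^2\operatorname{Var}H$. By (10), only the part $\kappa^2\operatorname{Var}(H|U)$ contributes noise at the destination. The rest is absorbed into the state $\tilde S$.

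**Proof.** Let $(U',H')$ have the law of $(U,H)$ and be independent of $S$. Put $\hat H'=\mathbb E[H'|U']$.

Let $K=(K_1,K_2)$ be a pair of further independent centered Gaussians, known to all terminals. Appending $K$ to the state and to both outputs does not change the capacity. By (10), we can choose the variances of $K_1,K_2$ so that
$$\tilde S=S-\kappa\hat H'-K_1,\qquad\Omega=\kappa(H'-\hat H')+K_2$$
have the variances prescribed in Definition 2. These two variables are independent.

Generate $X_0$ from $\tilde S$, draw $\Xi$ independently, and set
$$X_1=(1-\gamma)H+F,\qquad X_2=\gamma H,\qquad X_2'=\gamma H'.$$
We apply Theorem 1 and Remark 2 with $T=(S,K,U',X_2')$. The pairs $(U,X_2)$ and $(U',X_2')$ have the same law. The mutual informations are finite because $(U,H,Y_2,Y_3)$ is nondegenerate given $T$. Dirty paper coding provides the preamble.

The selection rates are
$$I(U;T)=I(U;\tilde S),\qquad I(X_2;U,T)=\frac12\log\frac{\operatorname{Var}H}{\alpha^2A}.\tag{11}$$
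Since $X_1+X_2=X_0+E$, the destination can form
$$Y_3-\kappa\hat H'-K_1=X_0+\tilde S+E+Z_3.$$
Hence $I_3-I(U;T)\ge R_d$.

The relay can form
$$J=\alpha(Y_2-K_1-K_2)+\big(1-\alpha(1-\gamma)\big)H=U+\alpha(\kappa H'+Z_2).$$
It follows that
$$I_2\ge I(H';\kappa H'+Z_2)=\frac12\log\Big(1+\frac{\operatorname{Var}H}{\alpha^2A}\Big)>I(X_2;U,T),$$
as Theorem 1 requires. Moreover,
$$I_1+I_2\ge I(U;H)+I(U,H';J|H)=\frac12\log\frac{\operatorname{Var}U\,\operatorname{Var}(J|H)}{\alpha^2N_2\operatorname{Var}(U|H)}.$$
The triangle inequality gives
$$\operatorname{Var}(J|H)\ge\Big(\sqrt{\operatorname{Var}(U|H)}-\alpha\kappa\sqrt{\operatorname{Var}H}\Big)^2=(1-\sqrt\xi)^2\operatorname{Var}(U|H).$$
Subtracting both rates in (11) from $I_1+I_2$ therefore leaves at least $R_r$. ∎

### C. Analysis of Two Asymptotic Regimes

We first treat high SNR. Put $x=N_2/P_1$, $y=N_3/P_0$ and
$$f(\varrho)=\frac Q{P_0+Q+2\varrho\sqrt{P_0Q}},\qquad\Lambda(\varrho)=\max\Big\{\frac x{1-\varrho^2},\ \frac y{1-\varrho^2}+xf(\varrho)\Big\},\qquad\Lambda^*=\min_{0\le\varrho<1}\Lambda(\varrho).$$

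**Theorem 4.** For every $\epsilon>0$ there is $\eta>0$ such that, for all positive $P_1,P_2,N_2,N_3,Q$ with $\max\{N_2/N_3,\,x,\,y\}\le\eta$,
$$\Big|\,\mathcal C-\frac12\log\frac1{\Lambda^*}\Big|\le\epsilon.$$

**Proof.** Take any sequence of parameters along which $\nu=N_2/N_3$, $x$ and $y$ tend to zero. We must show that $2^{-2\mathcal C}/\Lambda^*\to1$, and we may pass to subsequences.

Put $m=\max\{x,y\}$. Then $\Lambda(\varrho)\ge m/(1-\varrho^2)$ and $\Lambda(0)\le x+y$. So $m\le\Lambda^*\le2m$, and any minimizer has $\varrho^2\le1/2$.

*Case 1: $P_1/P_0\to0$, converse.* Take a triple within $o(1)$ of the supremum in Theorem 2, and let $v=\sqrt{N_2N_3}$. Then $v/N_3\to0$ and $N_v/N_2\to1$. The triangle inequality gives
$$p\le P_0\big(1-\varrho^2+o(1)\big),\qquad V\le(1+o(1))\big(P_0+Q+2\varrho\sqrt{P_0Q}\big).$$
Using also $\tilde P\le P_1$, we get
$$2^{-2R_1}\ge\frac{(1-o(1))\,x}{1-\varrho^2},\qquad\mu\ge\frac{(1-o(1))\,y}{1-\varrho^2+o(1)},\qquad\frac{N_v}{\tilde P+N_v}\ge(1-o(1))\,x.$$

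We may assume that $\varrho$ and $\mu$ converge. If $\varrho\to1$, or if $\mu$ has a positive limit, then $2^{-2\mathcal C}/m\to\infty$ and the converse holds.

Otherwise $1-\varrho^2$ is bounded away from zero and $\mu\to0$. Since $s^2Q\le V$,
$$a\ge1-\mu,\qquad|\lambda|\sqrt{Q/V}\ge\sqrt{Q/V}-\mu.$$
Thus $\psi(a)\lambda^2Q/V\ge f(\varrho)-o(1)$. As $x\le\Lambda^*$, Theorem 2 gives $2^{-2\mathcal C}\ge(1-o(1))\Lambda^*$.

*Case 1, achievability.* Let $\varrho$ minimize $\Lambda$, and fix $\delta>0$. In Definition 2 take $\alpha=\gamma=1$, $\chi=0$ and $A=P_1$, so that $\kappa^2=x$. Set
$$D=xP_0\big((1-\varrho^2)f(\varrho)+\delta\big),\qquad\operatorname{Var}\tilde S=Q+\sqrt x\,P_0.\tag{12}$$
Give $X_0$ correlation coefficient $\varrho$ with $\tilde S$, and choose its variance so that $\operatorname{Var}H=\operatorname{Var}X_0+A+D$ equals $P_2$.

Then (9) holds, and $\operatorname{Var}X_0/P_0\to1$. The function $q/(1+q+2\varrho\sqrt q)$ extends continuously to $(q,\varrho)\in[0,\infty]\times[0,1]$. Therefore
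$$\operatorname{Var}(H|U)=\operatorname{Var}(X_0|X_0+\tilde S)+A+D=P_0\big((1-\varrho^2)f(\varrho)+o(1)\big),$$
and (10) eventually holds. Also
$$\operatorname{Var}(U|H)\ge\operatorname{Var}(\tilde S|X_0)\ge\tfrac12\sqrt x\,P_0,$$
so $\xi\le2\sqrt x$. The rates in Theorem 3 now satisfy
$$2^{-2R_r}=\frac{(1+o(1))\,x}{1-\varrho^2},\qquad 2^{-2R_d}\le\frac{N_3+D}{\operatorname{Var}(X_0|\tilde S)}\le(1+o(1))\Big(\frac y{1-\varrho^2}+xf(\varrho)+2\delta x\Big).$$
Hence $\limsup2^{-2\mathcal C}/\Lambda^*\le1+2\delta$, and $\delta$ is arbitrary.

*Case 2: $P_1/P_0$ is bounded away from zero.* Now $x=O(\nu y)$, so $\Lambda^*=(1+o(1))y$. The converse follows from the cut-set bound $\mathcal C\le\mathcal C_0$.

For achievability take $\alpha=1$, $\chi=0$, $\varrho=0$ and
$$A=\sqrt\nu\,P_1,\qquad\gamma=\sqrt{P_2/P_0},\qquad\operatorname{Var}H=(1-\nu^{1/4})^2P_0.$$
The triangle inequality gives (9). Use (12) with $x$ replaced by $x'=N_2/A$, which is $o(y)$. The calculation of Case 1 gives
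$$2^{-2\mathcal C}\le(1+o(1))\,y+O(x')=(1+o(1))\,y.\qquad∎$$

We next keep the SNR at the destination fixed. Put
$$\alpha=\frac{P_0}{P_0+N_3},\qquad\beta=1-\alpha,\qquad g=\sqrt{\frac{P_2}{P_1}},\qquad a_0=1-\frac{\beta Q}{P_0+Q+N_3},$$
$$\Gamma=\alpha\log e\,\sqrt{\frac{gQ}{N_3(P_0+N_3+\alpha Q)}}.$$

**Theorem 5.** For fixed $P_1,P_2,N_3,Q>0$,
$$\sqrt{a_0\psi(a_0)}\;\Gamma\ \le\ \liminf_{N_2\to0}\frac{\mathcal C_0-\mathcal C}{\sqrt{N_2}}\ \le\ \limsup_{N_2\to0}\frac{\mathcal C_0-\mathcal C}{\sqrt{N_2}}\ \le\ \Gamma.$$
The factor $a_0\psi(a_0)$ is positive. It tends to one as $P_0/N_3\to\infty$, uniformly in $Q$, and also as $Q/(P_0+N_3)\to0$.

**Proof.** The claims about $a_0\psi(a_0)$ follow from the definitions of $a_0$ and $\psi$.

*Achievability.* Fix $g'>g$ and $A_0,D_0>0$ with
$$A_0D_0>\frac{P_0Q}{P_0+\alpha^2Q}.\tag{13}$$
In Definition 2 use the above $\alpha$, and take
$$A=A_0\sqrt{N_2},\qquad D=D_0\sqrt{N_2},\qquad\chi=-\frac\alpha{g'+\beta},\qquad\operatorname{Var}\tilde S=Q+2\kappa^2P_0.$$
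Let $X_0$ be independent of $\tilde S$, with variance $P_0-\operatorname{Var}E-g'\operatorname{Var}F$. Let $\gamma=\sqrt{P_2/\operatorname{Var}H}$.

As $N_2\to0$, we have $\operatorname{Var}H\to P_0$ and $\operatorname{Var}(H|U)\to\alpha^2P_0Q/(P_0+\alpha^2Q)$. So eventually $\gamma<1$, and (10) holds by (13). Moreover $\xi\to0$ and $R_r\to\infty$.

The relay's power is exactly $P_2$. To check the source's power, write $F=\phi H+F^\perp$ with $F^\perp$ independent of $H$. Then $\phi=O(\sqrt{N_2})$ and $\operatorname{Var}F^\perp=\operatorname{Var}F-O(N_2)$. Since $\operatorname{Var}(H+F)=P_0-g'\operatorname{Var}F$,
$$
\begin{aligned}
\operatorname{Var}\big((1-\gamma)H+F\big)&=\Big(\sqrt{\operatorname{Var}(H+F)-\operatorname{Var}F^\perp}-\sqrt{P_2}\Big)^2+\operatorname{Var}F^\perp\\
&=P_1-\frac{g'-g}{1+g}\operatorname{Var}F+O(N_2).
\end{aligned}
$$
This is eventually below $P_1$, because $\operatorname{Var}F\ge A_0\sqrt{N_2}$. The choice is therefore admissible.

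By Costa's calculation [6], $R_d$ is a smooth function of the coefficient of $\tilde S$ in $U$. Its maximum is $\frac12\log\big(1+\operatorname{Var}X_0/(N_3+\operatorname{Var}E)\big)$, attained at the coefficient $\operatorname{Var}X_0/(\operatorname{Var}X_0+N_3+\operatorname{Var}E)$. Our $\alpha$ is within $O(\sqrt{N_2})$ of this maximizer, so
$$
\begin{aligned}
R_d&=\frac12\log\frac{P_0+N_3-g'\operatorname{Var}F}{N_3+\operatorname{Var}E}-O(N_2)\\
&=\mathcal C_0-\frac{\log e}{2N_3}\big(g'\beta\operatorname{Var}F+\operatorname{Var}E\big)+O(N_2).
\end{aligned}
$$
With our choice of $\chi$,
$$g'\beta\operatorname{Var}F+\operatorname{Var}E=\beta(g'+\beta)A+\frac{\alpha^2g'}{g'+\beta}D.$$
Choose the ratio $A_0/D_0$ to make these two terms equal. Their sum is then $2\alpha\sqrt{\beta g'A_0D_0N_2}$. Finally let $g'\downarrow g$ and let (13) approach equality. Since $\beta P_0=\alpha N_3$ and $P_0+\alpha^2Q=\alpha(P_0+N_3+\alpha Q)$, the limit superior is at most $\Gamma$.

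*Converse.* Take a triple within $N_2$ of the supremum in Theorem 2, and let $v=N_2^{3/4}$. Then $N_v/N_2\to1$. Every triple satisfies
$$p+(s-1)^2Q=\operatorname{Var}(X_1+X_2)\le P_1+P_2+2\sqrt{P_2(P_1-\tilde P)}\le P_0-g\tilde P.\tag{14}$$
We have just shown that $\mathcal C\ge\mathcal C_0-o(1)$. Hence $\mu\le\beta+o(1)$, and (14) forces $p\to P_0$ and $s\to1$. It follows that
$$\mu\to\beta,\qquad\lambda\to\alpha,\qquad V\to P_0+Q+N_3,\qquad a\to a_0.$$
Put $c=\psi(a_0)\alpha^2Q/(P_0+Q+N_3)$. By (5) and (14),
$$
\begin{aligned}
2^{-2\mathcal C}&\ge\beta+\frac{\beta^2g}{N_3}(\tilde P+N_2)+(c-o(1))\frac{N_2}{\tilde P+N_2}-O(v)\\
&\ge\beta\Big(1+2\sqrt{\frac{gcN_2}{N_3}}\Big)-o\big(\sqrt{N_2}\big).
\end{aligned}
$$
The last step is the inequality of arithmetic and geometric means. Since $\beta=2^{-2\mathcal C_0}$, the limit inferior is at least $\log e\sqrt{gc/N_3}$. This equals $\sqrt{a_0\psi(a_0)}\,\Gamma$, because $a_0(P_0+Q+N_3)=P_0+N_3+\alpha Q$. ∎

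### D. Numerical Examples and Discussion

Theorem 4 is most informative when $x/y$ is held fixed, which forces $P_1/P_2\to0$. The cut-set bound is then $-\frac12\log\max\{x,y\}+o(1)$. For equally good hops ($x=y$), the limiting distance of the capacity from that bound is as follows.

| $Q/P_2$ | 0.01 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Loss (bits) | 0.007 | 0.062 | 0.272 | 0.446 | 0.493 |

For fixed positive values of $x/y$ and $Q/P_2$, the loss can vanish only with $\varrho=0$. It therefore vanishes exactly when $x/y\ge1+Q/P_2$. In words, the state is asymptotically free if and only if the second hop's SNR is at least $1+Q/P_2$ times the first hop's.

For a comparison with [1], take $N_2=1$, $N_3=P_1=t$ and $P_2=Q=t^2$, and let $t\to\infty$. The optimal correlation tends to $3-2\sqrt2$, and Theorem 4 gives
$$\mathcal C=\frac12\log t-\log\frac{1+\sqrt2}2+o(1).$$
None of the three Gaussian bounds of [1] is tight on this family:

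* The upper bound [1, Theorem 3] equals $\frac12\log t+o(1)$.
* The input description bound [1, Theorem 4] is at most $\frac12\log t-\frac12+o(1)$, since its effective noise is at least $t+t^2/(t+1)$.
* The state description bound [1, Theorem 5] is at most $\frac14\log t+O(1)$, since the two terms of its minimum sum to at most $\frac12\log t+O(1)$.

In the setting of Theorem 5, decode-and-forward [5] achieves $\mathcal C_0-O(N_2)$ when there is no state. Any positive state power thus changes the order of the loss. The upper bound of [1] does not show this: taking $\varrho_{1s}=0$ there, and $1-\rho_{12}^2$ a large multiple of $N_2$, gives the value $\mathcal C_0-O(N_2)$.

The input description bound of [1] has the right order. Expanding it gives the coefficient
$$\frac{\log e}{N_3}\sqrt{P_2(1+g\beta)(1+\beta/g)}$$
in place of $\Gamma$. For $P_1=P_2=25N_3$ and every $Q>0$, this exceeds $5\Gamma$, whereas the two constants of Theorem 5 differ by less than $2.5\%$.

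## References

[1] A. Zaidi, S. Shamai (Shitz), P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state information at source," *Proc. IEEE ISIT*, 2010; arXiv:1001.2218.

[2] A. Zaidi, S. Shamai (Shitz), P. Piantanida and L. Vandendorpe, "Bounds on the capacity of the relay channel with noncausal state at source," arXiv:1104.1057.

[3] Y. Song and N. Devroye, "Structured interference-mitigation in two-hop networks," arXiv:1102.0964.

[4] I. B. Gattegno, H. H. Permuter, S. Shamai (Shitz) and A. Özgür, "Cooperative binning for semi-deterministic channels with non-causal state information," arXiv:1703.08099.

[5] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[6] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[7] S. H. Lim, K. T. Kim and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

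[8] P. Minero, S. H. Lim and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[9] T. S. Han, "A general coding scheme for the two-way channel," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[10] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[11] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[12] R. Eldan and D. Mikulincer, "Stability of the Shannon–Stam inequality via the Föllmer process," arXiv:1903.07140.

[13] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
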